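# TYPICAL DISTANCE UNDER A SMOOTH DAG TOLERANCE: A SIXTH-ROOT LAW, FRACTIONAL ORDERS, AND LIMITS OF CONSTRAINT DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Continuous DAG learners accept a weight matrix when its acyclicity residual falls below a tolerance $\eta$. On $d$ nodes, the sharp worst-case distance from an accepted matrix to a DAG has order $\eta^{1/(2d)}$. How far away is a typical accepted matrix? We prove that a uniformly random one lies at distance $\sqrt d\,\eta^{1/6+o(1)}$ as $d\to\infty$, uniformly over $\eta\le1/d$. The law holds for NOTEARS, DAGMA, and the trace polynomial. It makes $d^{-3}$ the threshold tolerance for typical proximity to a DAG, whereas a worst-case guarantee needs an exponentially small tolerance. We also show that no relabeling-invariant power series in the squared weights with nonnegative coefficients improves the limiting exponent $1/6$. The proofs combine log-concavity of the log-weights with a volume comparison and a triangle count.

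## 1 INTRODUCTION

Smooth acyclicity constraints are enforced only up to a tolerance (Zheng et al., 2018; Yu et al., 2019; Bello et al., 2022). The paper *Support Selection Beyond Smooth DAG Exactness* (Anonymous, 2026) determines what such a tolerance guarantees. With all edges free, its Theorem 2.2 gives the optimal distance-error exponent $1/(2d)$ for smooth nonnegative residuals. Its Theorem B.5 separately computes the volume exponent of the accepted set. Neither result locates most of that volume.

Compare two matrices at distance $t$ from the DAGs. The first is a complete DAG with unit weights and one added back edge of weight $t$. Its NOTEARS residual has order $t^2$. The second is a Hamiltonian cycle with all weights $t$. Its residual has order $t^{2d}$. At tolerance $\eta$, these examples allow distances $\eta^{1/2}$ and $\eta^{1/(2d)}$. To ask which is representative, consider

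$$\mathbb P_\eta=\text{the uniform law on }\{W\in[-1,1]^{d(d-1)}:h(W)\le\eta\}.\tag{1}$$

Almost every point of the DAG set is a complete DAG, which suggests the exponent $1/2$. The answer is instead $1/6$ (Theorem 2.1). The accepted volume collects near the empty graph, where its log-weights describe a random fractional linear order (Proposition 2.3). Two-cycles fix the geometric mean of each pair of opposite weights, and triangles limit their ratio. Together they typically control all longer cycles. Redesigning the coefficients cannot improve the exponent while preserving positivity and relabeling invariance (Theorem 3.1).

### 1.1 Related Work

**Error bounds and volume.** The closest results are the two theorems of Anonymous (2026) described above. We know of no earlier average-case error bound for an acyclicity constraint. Convergence of degenerating volume forms to Lebesgue measure on a polyhedral set is an established phenomenon (Boucksom & Jonsson, 2017), and Proposition 2.3 is an elementary instance of it. Our main contribution is the concentration at $1/6$, with estimates uniform in dimension and tolerance.

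**Polytopes defined by triangles.** Kozma et al. (2021) use entropy to show that a random point of the metric polytope lies close to an inscribed cube. That picture motivates our proof. Here the corresponding cube is shifted by a random node potential, and at positive tolerance the triangle constraints hold only through their sum.

**Convexity and quasirandomness.** Passing to log-weights is the standard device of geometric programming. The node potential is the gradient part of the Hodge decomposition (Jiang et al., 2011). We use the concentration theorem of Klartag (2023) and the passage from codegrees to subgraph counts of Chung et al. (1989). The recent dimension-free concentration bound (see Bizeul et al., 2026) is not needed. Arnese & Lacker (2026) prove related approximate independence results for log-concave marginals.

## 2 How Short Cycles Set the Typical Distance

**Residuals.** All matrices have zero diagonal, and $d\ge3$. Write $A=W\circ W$ and $M=\binom d2$. A *positive residual* is a power series $h$ in the entries of $A$ that has nonnegative coefficients, converges near zero, vanishes on DAGs, and is invariant under node relabeling. We set $h=+\infty$ where it diverges. It is *standard* if, coefficient by coefficient,

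$$c_2\operatorname{tr}A^2+c_3\operatorname{tr}A^3\ \preceq\ h\ \preceq\ c_2\operatorname{tr}A^2+\sum_{k\ge3}\operatorname{tr}A^k,\qquad c_2,c_3\in[1/27,1].\tag{2}$$

Examples are $\operatorname{tr}e^A-d$, the polynomial $\operatorname{tr}(I+A/d)^d-d$, and $-\log\det(I-A)$ on its M-matrix domain. So is the squared norm of the vector of all simple-cycle products.

**Three measures of cyclicity.** Let $D(W)$ be the Frobenius distance to the DAG set, and let $\rho(A)$ be the spectral radius. The smallest cutoff that makes $W$ acyclic is $\tau(W)=\max_\Gamma\min_{e\in\Gamma}|W_e|$, where $\Gamma$ ranges over directed cycles. Throughout, $c$ and $C$ are positive absolute constants, and

$$L=\log(1/\eta),\qquad w=\log L+d^{-1/50}L.$$

**Theorem 2.1 (Sixth-root law).** *Let $h$ be standard and $0<\eta\le1/d$. With $\mathbb P_\eta$-probability at least $1-C/d$, each of*

$$\frac{D(W)}{\sqrt d\,\eta^{1/6}},\qquad\frac{\sqrt d\,\tau(W)}{\eta^{1/6}},\qquad\frac{\rho(A)}{\eta^{1/3}}$$

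*lies between $e^{-Cw}$ and $e^{Cw}$.*

Since $w/L\to0$ uniformly as $d\to\infty$, the error factor is $\eta^{o(1)}$. Exactness is not assumed. The theorem applies to $\operatorname{tr}A^2+\operatorname{tr}A^3$, which does not detect longer cycles at all. For the unsquared cycle-product vector, the typical exponent is $1/3$, compared with $1/d$ in the worst case.

**Consequences for tolerances.** For $\eta=d^{-k}$ with fixed $k\ge1$, the theorem gives

$$D(W)=d^{(3-k)/6}(\log d)^{O(1)}.$$

A typical accepted matrix therefore approaches the DAG set when $k>3$, and its distance diverges when $k<3$. By contrast, excluding a Hamiltonian cycle with fixed weights $t<1$ requires a tolerance exponentially small in $d$.

**Soft constraints.** Exponential acyclicity penalties also appear in Bayesian structure priors (Lorch et al., 2021). Their analogue on weights is a mixture of the laws in Eq. (1).

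**Corollary 2.2 (Distance under a soft prior).** *Let $h$ be standard and $\beta\ge d^4$. Draw $W$ from the density proportional to $e^{-\beta h}$ on the cube. With probability at least $1-C/d$,*

$$D(W)=d^{5/6}\beta^{-1/6}\exp\!\big(O(\log\log\beta+d^{-1/50}\log\beta)\big).$$

**Fixed dimension.** For fixed $d$, the exponent remains random as the tolerance vanishes. Its law is described by the triangle relaxation of the linear ordering polytope (Grötschel et al., 1985),

$$P_d=\{z\in[0,1]^{d(d-1)}:\ z_{ij}+z_{ji}=1,\ \ z_{ij}+z_{jk}+z_{ki}\ge1\}.$$

We measure its volume in the $M$ coordinates with $i<j$.

**Proposition 2.3 (Fractional-order limit).** *Fix $d$ and a standard $h$. Put $\omega_1=\operatorname{vol}\{y\in\mathbb R_+^M:2c_2\|y\|^2\le1\}$. As $\eta\downarrow0$, the accepted fraction of the cube is asymptotic to*

$$\omega_1\operatorname{vol}(P_d)\,\eta^{M/2}(L/2)^M.$$

*Under $\mathbb P_\eta$, the array $(\log A_{ij}/\log\eta)$ converges in law to a uniform point $z$ of $P_d$, and*

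$$\frac{\log D(W)}{\log\eta}\ \Rightarrow\ \Theta_d=\frac12\min_\Gamma\max_{e\in\Gamma}z_e.$$

*The support of $\Theta_d$ is $[1/(2d),1/2]$.*

The two introductory examples are the endpoints of this support. By Theorem 2.1, $\Theta_d\to1/6$ in probability. The constant is visible in the cube $[1/3,2/3]^M\subset P_d$, on which the largest possible weight magnitude has order $\eta^{1/6}$.

**How the proof works.** We remove row and column effects from the log-weights. Log-concavity makes the smoothed threshold graphs of the remainder quasirandom. A volume comparison shows that many entries reach the level corresponding to $1/6$, which gives the lower bound. A substantially higher level would put too much triangle weight on one edge. Log-concavity then turns this exclusion into a bound on every entry.

## 3 What Changing the Constraint Can Improve

A positive residual may reweight cycles arbitrarily, omit low-order terms, or multiply cycle terms by other edge weights. None of these changes improves the limiting exponent.

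**Theorem 3.1 (Sixth-root barrier).** *For every $d$, every positive residual $h$ on $d$ nodes, and all sufficiently small $\eta$ depending on $h$,*

$$\mathbb P_\eta\big(D(W)\ge\eta^{1/6+Cd^{-1/50}}\big)\ge1-C/d.$$

*The constant $C$ does not depend on $h$.*

The standard constraints are thus asymptotically optimal in this class. Relabeling invariance is essential. Squaring the entries below the diagonal before applying NOTEARS gives an exact residual with typical exponent $1/4$ (Appendix C.4). Its accepted volume concentrates near the DAGs of one predetermined order.

## 4 Discussion

**What the law describes.** Theorem 2.1 measures the information in the acceptance event alone. Optimizer iterates also depend on the score and need not follow this law. For example, 319 of the 320 critical cycles recorded by Anonymous (2026) are two-cycles. Under $\mathbb P_\eta$, with high probability every two-cycle has an edge of magnitude at most $C(\eta L)^{1/4}/\sqrt d$, far below $\tau(W)$ (Lemma B.1(iv)).

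**What remains open.** The constants are large, and the power $1/50$ is not optimized. We do not determine the rate at which $\Theta_d$ approaches $1/6$. Theorem 3.1 makes no claim about arbitrary smooth residuals.

## 5 Conclusion

The longest cycle determines the worst-case distance under a smooth DAG tolerance. Cycles of lengths two and three determine the typical distance, $\sqrt d\,\eta^{1/6+o(1)}$. This exponent is shared by the standard constraints and is asymptotically optimal among positive residuals.

---

**Appendix guide.** Appendix A develops estimates that use only log-concavity and symmetry. Appendix B proves Theorem 2.1. Appendix C proves the remaining statements.

## A Log-Concave Weight Arrays

**Notation.** In Appendices A and B, $\eta\le1/d$ and $d$ exceeds a large absolute constant. For smaller $d$, the probability bounds $1-C/d$ are vacuous. Put $\varepsilon=w/L$. Then

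$$d^{-1/50}\le\varepsilon\le\frac{2\log\log d}{\log d},\qquad\varepsilon\ge1/L\ge e^{-w}.\tag{3}$$

Probabilities refer to $\mathbb P_\eta$ for a positive residual. The symbol $J$ denotes an all-ones matrix.

### A.1 Tools

We use three published facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence linear images of log-concave random vectors are log-concave, and so are their one-dimensional survival functions.
- **(F2)** A real log-concave $X$ satisfies $\mathbb P(|X|>t\,\mathbb E|X|)\le Ce^{-ct}$ and $\mathbb P(X\ge\mathbb EX)\ge1/e$ (Borell, 1974; Grünbaum, 1960).
- **(F3)** Let $X\in\mathbb R^n$, $n\ge2$, be log-concave with covariance at most $\kappa^2I$. Every 1-Lipschitz $F$ satisfies $\mathbb P(|F(X)-\mathbb EF(X)|>t\kappa\sqrt{\log n})\le Ce^{-ct}$. This combines Klartag (2023, Theorem 1.2) with the concentration implied by a Poincaré inequality (Gromov & Milman, 1983).

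We also use the deterministic bounds

$$\tau(W)\le D(W)\le\sqrt M\,\tau(W),\qquad D(W)^2\le d\,\rho(A).\tag{4}$$

The first holds because a DAG omits an edge of every cycle. For the second, topologically order the edges above the cutoff and delete all backward edges. For the third, take $\lambda>\rho(A)$ and $v=(\lambda I-A)^{-1}\mathbf1>0$, so that $Av\le\lambda v$. Deleting every edge $i\to j$ with $v_j\ge v_i$ leaves a DAG and removes squared weight at most $\lambda$ from each row.

### A.2 Removing node effects

Set $a_{ij}=\log A_{ij}\le0$. The residual is a nonnegative sum of exponentials of linear forms in $a$, so $\log h$ is convex in $a$. The density of $a$ is proportional to $\exp(\frac12\sum a_{ij})$ on the convex set $\{a\le0,\ h\le\eta\}$. Thus $a$ is log-concave, and its law is relabeling-invariant.

Let $\bar a$ be its mean entry, and define

$$s_{ij}=\tfrac12(a_{ij}+a_{ji}),\qquad x_{ij}=\tfrac12(a_{ij}-a_{ji}),\qquad\bar s_i=\frac1{d-1}\sum_{j\ne i}s_{ij},$$

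$$r_i=\frac{d-1}{d-2}(\bar s_i-\bar a),\qquad f_i=\frac1d\sum_{j\ne i}x_{ij}.$$

Define $b$ by

$$a_{ij}=\bar a+r_i+r_j+f_i-f_j+b_{ij}.\tag{5}$$

Since $\sum r_i=\sum f_i=0$, summation shows that $b$ has zero row and column sums. It is the orthogonal projection of $a$ onto the space $V$ of such off-diagonal arrays.

**Lemma A.1 (Nodes with comparable effects).** *If $\bar a\ge-2L$, there is a set $U$ of at least $\varepsilon^2d/35$ nodes such that $a_{ij}\ge\bar a+b_{ij}-3w$ for all distinct $i,j\in U$.*

*Proof.* The numbers $r_i$ sum to zero and are at most $4L$. Hence a fraction at least $w/(4L+w)\ge\varepsilon/5$ satisfy $r_i\ge-w$. These nodes have $\bar s_i\ge-3L$. Since $|x_{ij}|\le-s_{ij}$, they also have $|f_i|\le3L$. Cover $[-3L,3L]$ by at most $7/\varepsilon$ intervals of length $w$, and keep the nodes whose $f_i$ lie in the most populated interval. Now apply Eq. (5). □

### A.3 Threshold graphs

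For a deterministic level $t$, let $\phi_t$ be zero below $t-w$, one above $t$, and linear in between. Let $\Phi_t$ have off-diagonal entries $\phi_t(b_{ij})$ and zero diagonal. Put $\mu_t=\mathbb E\phi_t(b_{12})$.

**Lemma A.2 (Quasirandomness).** *Suppose $\mathbb E|a_{12}|\le2L$. For each $t$, with probability at least $1-1/d$,*

$$\|\Phi_t-\mu_tJ\|_{\rm op}\le d^{0.77}.\tag{6}$$

*Proof.* By (F2), all covariances between entries of $a$ are $O(L^2)$. By symmetry, $\operatorname{Cov}(a_{ij},a_{kl})$ depends only on the equalities among its indices. It is therefore a combination, with coefficients $O(L^2)$, of

$$1,\quad\delta_{ik},\quad\delta_{jl},\quad\delta_{il},\quad\delta_{jk},\quad\delta_{ik}\delta_{jl},\quad\delta_{il}\delta_{jk}.$$

The first five kernels give zero quadratic forms on $V$. The last two have operator norm one. Thus $\operatorname{Cov}(b)\preceq CL^2I$, and (F3) applies to $b$ with $\kappa=CL$.

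Write $\psi=\phi_t-\mu_t$. Let $\Psi$ have off-diagonal entries $\psi(b_{ij})$ and zero diagonal. A column sum of $\Psi$ has mean zero and is $(\sqrt d/w)$-Lipschitz in $b$. Its second moment therefore satisfies

$$0\le(d-1)\,\mathbb E\psi(b_{13})^2+(d-1)(d-2)\gamma\le Cd\,\varepsilon^{-2}\log d,$$

where $\gamma=\mathbb E\psi(b_{13})\psi(b_{23})$. Hence $|\gamma|\le C\varepsilon^{-2}(\log d)/d$.

An off-diagonal entry of $\Psi\Psi^\top$ has mean $(d-2)\gamma$ and is $(\sqrt{2d}/w)$-Lipschitz. By (F3) and a union bound, all these entries have magnitude at most $C\sqrt d\,\varepsilon^{-1}(\log d)^{3/2}$ with probability at least $1-1/d$. The diagonal entries are at most $d$. Bounding by absolute row sums gives $\|\Psi\|_{\rm op}^2\le Cd^{1.52}(\log d)^{3/2}$. Finally, $\Phi_t-\mu_tJ=\Psi-\mu_tI$. □

Equation (6) passes to every principal submatrix, including one indexed by the random set $U$.

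**Lemma A.3 (From a quantile to distance).** *Suppose $\mathbb E|a_{12}|\le2L$ and $\mathbb P(b_{12}\ge t)\ge\varepsilon^2/8$. Outside an event of probability $1/d$, the inequality $\bar a\ge-2L$ implies*

$$D(W)^2\ge d^2\exp(\bar a+t-Cw).$$

*Proof.* Assume Eq. (6) and take $U$ from Lemma A.1. Fix any DAG and a topological order for it. Let $U_1$ and $U_2$ be the first and last $k=\lfloor|U|/2\rfloor$ nodes of $U$. Since $\mu_tk\ge c\varepsilon^4d\ge cd^{0.92}$,

$$\mathbf1_{U_2}^\top\Phi_t\mathbf1_{U_1}\ge\mu_tk^2-kd^{0.77}\ge c\varepsilon^6d^2.$$

At least this many edges from $U_2$ to $U_1$ have $b_{ij}>t-w$. Each has $A_{ij}\ge e^{\bar a+t-4w}$ and is absent from the DAG. Sum their squared weights and use Eq. (3). □

## B Proof of the Sixth-Root Law

Here $h$ is standard. Put

$$s_0=\log(\sqrt\eta/d),\qquad R^2=\eta/(2c_2),\qquad B=L/3-5\log L.$$

Note that $-3L/2\le s_0<0$.

### B.1 Volume and the contribution of one edge

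For $i<j$, use the coordinates $p_{ij}=|W_{ij}W_{ji}|=e^{s_{ij}}$ and $x_{ij}=\log|W_{ij}/W_{ji}|$. The Jacobian is constant:

$$\mathrm d|W_{ij}|\,\mathrm d|W_{ji}|=\tfrac12\,\mathrm dp_{ij}\,\mathrm dx_{ij}.$$

The cube becomes $|x_{ij}|\le\log(1/p_{ij})$, and acceptance implies $\|p\|\le R$. Let $Z(\eta)$ be the accepted $(p,x)$-volume. Let $\omega$ be the volume of $\{p\in\mathbb R_+^M:\|p\|\le R\}$. The formula for the volume of a ball gives $ce^{s_0}\le\omega^{1/M}\le Ce^{s_0}$.

**Lemma B.1 (Volume estimates).**

*(i) $Z(\eta)\ge\omega B^M$.*

*(ii) $\mathbb E\bar a\ge s_0-C$ and $\mathbb P(\bar a<s_0-C)\le e^{-M}$. In particular, $\mathbb E|a_{12}|\le2L$.*

*(iii) The function $u\mapsto\log Z(e^u)$ is concave. Its slopes are at most $M/2$ everywhere and at least $M/4$ on $e^u\le1/d$.*

*(iv) With probability at least $1-1/d$, all $i\ne j$ satisfy*

$$A_{ij}A_{ji}+A_{ij}(A^2)_{ji}\le C\eta L/d^2.\tag{7}$$

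*Proof.* (i) Suppose $\|p\|^2\le(1-1/L)R^2$ and all $|x_{ij}|\le L/6-2\log L$. Then

$$\|A\|_F^2=\sum_{i<j}p_{ij}^2\big(e^{2x_{ij}}+e^{-2x_{ij}}\big)\le27\eta^{2/3}L^{-4}.$$

The matrix lies in the cube. Its quadratic term is at most $(1-1/L)\eta$, and

$$h-c_2\operatorname{tr}A^2\le\sum_{k\ge3}\|A\|_F^k\le C\eta L^{-6}\le\eta/L.\tag{8}$$

It is therefore accepted. These points have volume $\omega[(1-1/L)^{1/2}(L/3-4\log L)]^M\ge\omega B^M$. This argument needs only that $L$ is large.

(ii) Bound the indicator of $\|p\|\le R$ by $\exp(M-M\|p\|^2/R^2)$. For $\theta\in\{0,1/2\}$,

$$Z(\eta)\,\mathbb Ee^{\theta M(s_0-\bar a)}\le\left(e\int_0^12\log(1/p)\,(e^{s_0}/p)^\theta e^{-Mp^2/R^2}\,\mathrm dp\right)^M\le(CLe^{s_0})^M.\tag{9}$$

The last step substitutes $p=e^{s_0}y$ and uses $Me^{2s_0}/R^2\ge c$. With (i), this gives $\mathbb Ee^{M(s_0-\bar a)/2}\le C^M$. Apply Jensen's and Markov's inequalities. Symmetry gives $\mathbb E|a_{12}|=-\mathbb E\bar a$.

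(iii) Concavity follows from (F1), because $\{(a,u):a\le0,\ \log h\le u\}$ is convex. A slope above $M/2$ would contradict (i) as $\eta\downarrow0$. For a sufficiently large absolute constant $K$, part (i) at $K\eta$ and Eq. (9) at $\eta$ give

$$Z(K\eta)/Z(\eta)\ge(c\sqrt K)^M\ge K^{M/4}.$$

By concavity, all slopes up to $\log\eta$ are at least $M/4$.

(iv) Let $g_{ij}$ be the sum of the terms of $h$ that contain $A_{ij}$. By Eq. (2), it is at least a constant times the left side of Eq. (7). Halving $W_{ij}$ preserves membership in the cube, has Jacobian $1/2$, and lowers $h$ by at least $3g_{ij}/4$. For $0<t<1$, part (iii) gives

$$\mathbb P(g_{ij}>t\eta)\le\frac{2Z((1-3t/4)\eta)}{Z(\eta)}\le2e^{-3Mt/16}.$$

Take $t=C(\log d)/d^2$, apply a union bound, and use $\log d\le L$. □

### B.2 Many entries reach the critical level

**Lemma B.2 (Lower quantile).** *There is an absolute constant $C_0$ such that $t_0=L/6-C_0w$ satisfies $\mathbb P(b_{12}\ge t_0)\ge\varepsilon^2/8$.*

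*Proof.* Write

$$\xi_{ij}=\tfrac12(b_{ij}-b_{ji})=x_{ij}-f_i+f_j,\qquad\sigma_{ij}=\tfrac12(b_{ij}+b_{ji}).$$

Call a pair *wide* if $|\xi_{ij}|>B/2-2w$. By (F2) and Lemma B.1(ii), some $T=CL\log d$ satisfies $\mathbb P(\max|a_{ij}|>T)\le1/4$. Let $\mathcal E$ be the event that $\max|a_{ij}|\le T$ and at most $\varepsilon^2M$ pairs are wide.

We bound the volume of $\mathcal E$. Rounding each $f_i$ to a nearest multiple of $w$ gives at most $(3T/w)^d$ vectors. There are at most $(e/\varepsilon^2)^{\varepsilon^2M}$ choices of the wide pairs. Given these choices, $x_{ij}$ lies in a fixed interval of length $2T$ for a wide pair and of length $B-2w$ otherwise. The vector $p$ lies in a set of volume $\omega$. Since $B-2w\ge L/4$ and $2w/B\ge6\varepsilon$, Lemma B.1(i) gives

$$\mathbb P(\mathcal E)\le\left(\frac{C\log d}{\varepsilon}\right)^d\left(\frac{C\log d}{\varepsilon^2}\right)^{\varepsilon^2M}e^{-6\varepsilon M}.$$

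By Eq. (3), the first two factors are $e^{o(\varepsilon M)}$, uniformly in $\eta$. Thus $\mathbb P(\mathcal E)\le1/4$, and more than $\varepsilon^2M$ pairs are wide with probability at least $1/2$. By symmetry,

$$\mathbb P(|\xi_{12}|\ge L/6-5w)\ge\varepsilon^2/2.\tag{10}$$

It remains to control $\sigma$. The bound $\|p\|\le R$ gives $\mathbb Ee^{2(s_{12}-s_0)}\le C$, while $\mathbb E(s_{12}-s_0)\ge-C$ by Lemma B.1(ii). Hence $\mathbb E|s_{12}-s_0|\le C$, and (F2) bounds the second moment. The array $\sigma$ is the orthogonal projection of $(s_{ij}-s_0)$ onto $V$. Symmetry therefore gives $\mathbb E\sigma_{12}^2\le C$. By (F2) and Eq. (3),

$$\mathbb P(\sigma_{12}<-Cw)\le\varepsilon^2/4.$$

Combine this with Eq. (10) and the identity $\max(b_{12},b_{21})=\sigma_{12}+|\xi_{12}|$. The entries $b_{12}$ and $b_{21}$ have the same law, which proves the claim. □

### B.3 No entry greatly exceeds it

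**Lemma B.3 (Maximum entry).** *With probability at least $1-1/d$, $\max b_{ij}\le L/6+Cw$.*

*Proof.* Let $S(t)=\mathbb P(b_{12}\ge t)$ and $t_1=t_0+Kw$, where $K$ is a large absolute constant. We first show that

$$S(t_1)\le d^{-4/50}.\tag{11}$$

Suppose otherwise. With positive probability, $\bar a\ge s_0-C$, Eq. (7) holds, and Eq. (6) holds at both $t_0$ and $t_1$. Fix such an outcome and take $U$ from Lemma A.1, with $m=|U|$. Let $X$ and $Y$ be the restrictions of $\Phi_{t_1}$ and $\Phi_{t_0}$ to $U$. Write $\mu=\mu_{t_1}>d^{-4/50}$ and $\nu=\mu_{t_0}\ge\varepsilon^2/8$. Then $\mu\nu^2m\ge cd^{0.8}$.

Replace the three factors of $XY^2$ one at a time by $\mu J,\nu J,\nu J$. The inequality $|\operatorname{tr}(EFG)|\le\|E\|_{\rm op}\|F\|_F\|G\|_F$ gives

$$\operatorname{tr}(XY^2)\ge\mu\nu^2m^3-3d^{0.77}m^2\ge\mu\nu^2m^3/2.$$

Also $\sum X_{ij}\le\mu m^2+md^{0.77}\le2\mu m^2$. Some pair with $X_{ij}>0$ therefore has

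$$(Y^2)_{ji}\ge\nu^2m/4\ge c\varepsilon^6d.$$

At least this many nodes $k\in U$ satisfy $b_{jk},b_{ki}>t_0-w$. For each, Lemma A.1 gives

$$a_{ij}+a_{jk}+a_{ki}\ge3\bar a+t_1+2t_0-12w\ge\log(\eta/d^3)+(K-C)w,$$

where $C$ does not depend on $K$. Summing over $k$ and using Eq. (3), we obtain

$$A_{ij}(A^2)_{ji}\ge cL^{K-C-6}\,\eta/d^2.$$

For large $K$, this contradicts Eq. (7). Equation (11) follows.

Lemma B.2 gives $S(t_0)\ge d^{-2/50}/8$. Thus $\log S$ falls by at least $(\log d)/50$ between $t_0$ and $t_1$. It is concave by (F1), so $S(t_1+150Kw)\le d^{-3}$. A union bound completes the proof. □

### B.4 Proof of Theorem 2.1

Lemmas A.3, B.1(ii), and B.2 give, with probability at least $1-C/d$,

$$D(W)^2\ge d^2e^{s_0+L/6-Cw}=d\,\eta^{1/3}e^{-Cw}.\tag{12}$$

Equation (4) supplies the lower bounds for $\tau(W)$ and $\rho(A)$.

For the upper bounds, assume the events in Lemmas B.1(ii), B.1(iv), and B.3. The two-cycle term in Eq. (7) gives $s_{ij}\le s_0+Cw$ for all pairs. Since $\bar a\ge s_0-C$, we have $\bar a\le s_0+Cw$ and $r_i\le Cw$ for all $i$. Equation (5) now yields

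$$e^{-f_i}A_{ij}e^{f_j}\le e^{s_0+L/6+Cw}=\eta^{1/3}e^{Cw}/d.$$

Diagonal similarity preserves the spectral radius and all cycle products. Hence $\rho(A)\le\eta^{1/3}e^{Cw}$ and $\tau(W)^2\le\eta^{1/3}e^{Cw}/d$. Equation (4) then bounds $D(W)$. □

## C Proofs of the Remaining Results

### C.1 Proof of Corollary 2.2

Give $(W,\eta)$ a joint density proportional to $e^{-\beta\eta}\mathbf1\{h(W)\le\eta\}$. The marginal of $W$ is the soft prior, and its conditional law is $\mathbb P_\eta$. The density of $u=\log\eta$ is proportional to $e^{u-\beta e^u}Z(e^u)$.

For large $d$, Lemma B.1(iii) shows that its logarithmic slope is at least $M/8$ when $\beta e^u\le M/8$. The slope is at most $-M/8$ when $\beta e^u\ge M$. Shifting each tail by one unit in $u$ gives

$$\mathbb P\big(M/(8e\beta)\le\eta\le eM/\beta\big)\ge1-2e^{-M/8}.$$

This interval lies in $[1/\beta,1/d]$. Apply Theorem 2.1 conditionally on $\eta$. □

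### C.2 Proof of Proposition 2.3

Put $z_{ij}=\log|W_{ij}|/\log p_{ij}$, where $p_{ji}=p_{ij}$. For uniform $W$, the variables $(p_{ij},z_{ij})_{i<j}$ have density $\prod\log(1/p_{ij})$ on $(0,1)^{2M}$. Substitute $p=\sqrt\eta\,y$. After division by $\eta^{M/2}(L/2)^M$, the density tends to one. On the accepted set, for $L\ge1$, it is dominated by the integrable function

$$\mathbf1\{2c_2\|y\|^2\le1\}\prod_{i<j}(1+2|\log y_{ij}|).$$

Fix $y>0$ in the open ball. Then $A_{ij}$ has order $\eta^{z_{ij}}$. If $z\notin P_d$, a triangle makes $h/\eta$ diverge.

Suppose instead that $z$ is in the relative interior of $P_d$. The defining inequalities imply $z_{ik}\le z_{ij}+z_{jk}$. Shortcutting to a triangle shows that every cycle of length at least three has $z$-sum greater than one. The same holds for every closed walk of length at least three, since it is such a cycle or decomposes into several cycles. Thus $\operatorname{tr}A^k=o(\eta)$ for each $k\ge3$. With $\delta=\min z_{ij}>0$, the traces with $k>2/\delta$ sum to $O(\eta^2)$. By Eq. (2), $h/\eta\to2c_2\|y\|^2<1$.

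Dominated convergence proves the volume formula and the uniform limit of $z$. It also shows that $y$ has a limit law on the positive orthant, so $\log A_{ij}/\log\eta-z_{ij}\to0$ in probability. Equation (4) gives the limit $\Theta_d$.

Every cycle has $z$-sum at least one, so $1/(2d)\le\Theta_d\le1/2$. The point $z_{ij}=((j-i)\bmod d)/d$ attains the lower endpoint, and a linear order attains the upper one. Since $\Theta_d$ is continuous on the convex body $P_d$, its support is the whole interval. □

### C.3 Proof of Theorem 3.1

We may assume that $d$ is large. Every monomial of $h$ contains a cycle, because the coefficients are nonnegative and $h$ vanishes on DAGs. Relabeling invariance then gives $c_2\ge0$ and $C_h<\infty$ such that, near zero,

$$0\le h-c_2\operatorname{tr}A^2\le C_h\|A\|_F^3.$$

*Case $c_2>0$.* Rescale $h$ and $\eta$ so that $c_2=1$. Lemmas B.1(i), B.1(ii), and B.2 used Eq. (2) only through $h\ge c_2\operatorname{tr}A^2$ and the bound $\eta/L$ in Eq. (8). Both hold here for sufficiently small $\eta$. Hence Eq. (12) holds with absolute constants.

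*Case $c_2=0$.* For small $\eta$, every matrix with all $|W_{ij}|\le\eta^{1/6}/L$ is accepted. The accepted fraction is therefore at least $e^{-ML/3}L^{-2M}$. Put $\theta=1-1/L$. Since $\int_0^1t^{-\theta}\,\mathrm dt=L$,

$$\mathbb Ee^{-\theta M\bar a}=\mathbb E\prod_{i\ne j}|W_{ij}|^{-\theta}\le L^{4M}e^{ML/3}.$$

Jensen's inequality gives $\mathbb E|a_{12}|\le2L$. Markov's inequality gives $\bar a\ge-L/3-5\log L$ with probability at least $1-e^{-M}$. The entry $b_{12}$ is log-concave with mean zero, so $\mathbb P(b_{12}\ge0)\ge1/e$ by (F2). Lemma A.3 with $t=0$ now gives Eq. (12).

In both cases, $w\le2d^{-1/50}L$ for sufficiently small $\eta$. Any constant from rescaling is absorbed by one further factor $\eta^{d^{-1/50}}$. □

### C.4 An asymmetric residual

Fix $d$, and let $h$ be NOTEARS applied after squaring the entries below the diagonal. Every closed walk uses such an entry. Thus all matrices whose lower entries have magnitude at most $c_d\eta^{1/4}$ are accepted, for some $c_d>0$.

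Conversely, acceptance implies the product event that $|W_{ij}|W_{ji}^2\le\sqrt\eta$ for all $i<j$. This event has probability at most $(2\eta^{1/4})^M$. Hence $\mathbb P_\eta$ has density bounded uniformly in $\eta$ relative to the uniform law conditioned on it.

Under that conditional law, $(|W_{ij}|,\eta^{-1/4}|W_{ji}|)$ converges to the uniform law on $\{0<u<1,\ 0<v<u^{-1/2}\}$. Under $\mathbb P_\eta$, the upper entries therefore have order one and the lower entries have order $\eta^{1/4}$, in probability. It follows that $\log D(W)/\log\eta\to1/4$ in probability. □
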